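# The Price of Not Tuning: Optimal Fixed Transforms for Sparse AR Processes with Unknown Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** One transform, the Fourier transform, asymptotically decouples Gaussian auto-regressive (AR) processes whatever their poles. For symmetric-α-stable (SαS) AR(1) processes with $0<\alpha<2$, Pad and Unser showed that sinusoids should give way to operator-like wavelets, which are tuned to the pole. We determine how far the tuning can be dispensed with. We consider complex processes with isotropic SαS excitation and poles of modulus at most $1-1/\tau$, where $\tau\ge3$, in the limit of long signals. All constants depend on $\alpha$ only. For order $p$, the least worst-case mutual information per real dimension that a fixed transform can achieve is $(1/\alpha-1/2)\log(p\log\tau)+O(1)$. The lower bound covers all invertible matrices, and an orthonormal local cosine basis attains it. For $p=1$, a choice among $B$ unitary transforms divides the leading term by exactly $B$. We also find the minimax order of the error of coefficient-wise Bayesian denoising in a unitary basis, for $p=1$ and noise levels $2\le\sigma\le\tau^{1/\alpha}$. If $\alpha>1$, a basis chosen from $\alpha$ and $\sigma$ alone matches the worst-case error of tuned wavelets up to a constant factor. Every basis that is independent of the pole loses at least a factor of order $\log\sigma$ if $\alpha=1$, and a power of $\sigma$ if $\alpha<1$.

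## I. Introduction

Sinusoidal transforms owe much of their practical value to the fact that they are chosen once. The Karhunen-Loève transform changes with the covariance of the signal, but the Fourier transform approaches its performance for a whole class of stationary processes [1]. For Gaussian AR signals, only the scalar processing of the coefficients has to be adjusted to the model.

Pad and Unser [2] studied what happens when the excitation of an AR(1) process is SαS with $\alpha<2$. They proved that the mutual information per coefficient diverges with the signal length for the sinusoidal transform, whereas it stays finite for the operator-like wavelets of [3]. They obtained a similar comparison for denoising. Their experiments also display the benefit of matching the wavelets to the pole.

These findings leave open whether sparse processes have a counterpart of the Fourier transform, namely one basis that performs about as well as the matched wavelets for every pole. The poles in [2] are real and positive. The underlying innovation model [4] also admits complex poles, which describe resonances, as well as the higher orders that [2] proposes for further study.

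Earlier work addresses different questions. Bénichou and Saito [5] optimized independence over bases for a single model, the spike process. Local cosine bases are known to approximately diagonalize locally stationary covariances [6], which is a second-order property. Harchaoui et al. [7] adapt to unknown frequencies by fitting a filter to the data, so that no transform is fixed in advance. We know of no previous lower bound for one transform that has to serve a family of sparse AR processes.

In this paper, we prove such bounds for both criteria of [2], together with matching constructions. For the positive poles of [2], tuning improves the mutual information by at most a constant. As soon as the frequency of the pole ranges over an interval, the loss is unbounded, although it grows only as $\log\log\tau$. For denoising, the value of tuning undergoes a transition at $\alpha=1$.

The criteria are introduced in Section II and the model in Section III. Section IV constructs the fixed transforms, Section V presents the results, and Section VI summarizes them. The proofs are in the appendices.

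## II. Performance Measures

Let $\mathbf s\in\mathbb C^N$ be a random signal whose law depends on a parameter $a$, and let $\mathbf y=\mathbf H\mathbf s$.

*1) Compression:* For an invertible $\mathbf H$, the redundancy of entry-wise coding per real dimension is the Kullback-Leibler divergence
$$
\mathrm R(\mathbf H,a)=\frac1{2N}\,\mathbb D\big(p_{\mathbf y}\,\|\,p_{y_1}\cdots p_{y_N}\big)\ge0. \tag{1}
$$

*2) Denoising:* Let $\mathbf n$ be circular white Gaussian noise of variance $\sigma^2$, independent of $\mathbf s$. For a unitary $\mathbf H$, set $\tilde{\mathbf y}=\mathbf H(\mathbf s+\mathbf n)$ and
$$
\mathrm{MSE}(\mathbf H,a)=\frac1N\sum_{i=1}^N\mathbb E\,\big|y_i-\mathbb E\{y_i\mid\tilde y_i\}\big|^2. \tag{2}
$$
As in [2], the scalar estimators are the best ones for the true model.

*3) Families of models:* For a set $\mathcal A$ of parameters, we define
$$
\mathrm R^*(\mathcal A)=\limsup_{N\to\infty}\ \inf_{\mathbf H\text{ unitary}}\ \sup_{a\in\mathcal A}\mathrm R(\mathbf H,a), \tag{3}
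$$
and $\mathrm{MSE}^*(\mathcal A)$ in the same way. All our lower bounds also hold with $\liminf$.

## III. Modeling and Wavelet Analysis of Resonant SαS Processes

We fix $0<\alpha<2$ and put
$$
\beta=\frac1\alpha-\frac12,\qquad \gamma=1-\frac\alpha2,\qquad \rho=1-\frac1\tau\quad(\tau\ge3).
$$
The positive constants $c,C$, and those implied by $\asymp$ and $O(1)$, depend only on $\alpha$. Asymptotic statements in $N$ are made with all other parameters fixed. Frequencies belong to $\mathbb T=\mathbb R/\mathbb Z$. We write $e(\omega)=\mathrm e^{2\pi\mathrm j\omega}$ and $\hat h(\omega)=\sum_nh_ne(n\omega)$.

### A. SαS AR(p) Processes

Let the $w_n$ be iid with $\mathbb E\,\mathrm e^{\mathrm j\operatorname{Re}(\bar\xi w_n)}=\mathrm e^{-|\xi|^\alpha}$ for $\xi\in\mathbb C$. Then $\sum_ng_nw_n$ has the law of $\|g\|_\alpha w_1$. The signal satisfies
$$
\sum_{k=0}^pa_ks_{n-k}=w_n\quad(1\le n\le N),\qquad a(x)=\sum_{k=0}^pa_kx^k=\prod_{l=1}^p(1-z_lx), \tag{4}
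$$
with $s_n=0$ for $n\le0$.

The class $\mathcal A_p(\tau)$ consists of all such $a$ with $|z_l|\le\rho$. It contains the lower orders because poles may vanish. For an arc $\Theta\subset\mathbb T$, the class $\mathcal A_1(\tau,\Theta)$ consists of the first-order models with pole $re(\theta)$, where $0\le r\le\rho$ and $\theta\in\Theta$.

Define an anticausal filter $\mathrm T_a$ on sequences over $\mathbb Z$ by
$$
\widehat{\mathrm T_ah}(\omega)=\hat h(\omega)\big/a\big(e(-\omega)\big). \tag{5}
$$
For the single pole $\rho e(\theta)$, we write $\mathrm T_\theta$. The $k$th tap of $\mathrm T_a$ has modulus at most $\binom{k+p-1}{p-1}\rho^k$. Hence, for fixed $p$ and $\tau$, these filters are uniformly bounded on $\ell_\alpha$.

Let $h_i$ be the $i$th row of $\mathbf H$, extended by zeros. Let $\bar h_i$ be the $\ell_\alpha$-(pseudo)norm of the restriction of $\mathrm T_ah_i$ to $\{1,\dots,N\}$. Then $y_i$ has the law of $\bar h_iw_1$. Since the map from $\mathbf w$ to $\mathbf s$ has determinant one, we obtain, as in [2],
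$$
\mathrm R(\mathbf H,a)=\frac1N\sum_i\log\bar h_i-\frac1N\log|\det\mathbf H|,\qquad
\mathrm{MSE}(\mathbf H,a)=\frac{\sigma^2}N\sum_i\nu\Big(\frac{\bar h_i}\sigma\Big). \tag{6}
$$
Here, $\nu(x)$ is the least mean-square error for estimating $xw_1$ in Gaussian noise of unit variance.

**Property 1.** *Let $\phi(t)=t\,(\log(\mathrm e/t))^\gamma$ for $0<t\le1$, and $\phi(t)=1$ for $t\ge1$. Then*
$$
\nu(x)\asymp\phi(x^\alpha)\qquad(x>0). \tag{7}
$$

This behavior is familiar from estimation over $\ell_p$ balls [8]. A proof for our prior is in Appendix A. The function $\phi$ is nondecreasing and concave, so constant factors in its argument affect it only by constant factors. Also, $\phi(t)\ge\min(1,t)$.

### B. Tuned Operator-Like Wavelets

Let $p=1$, let $z\neq0$ be the pole, and let $N$ be a power of two. The operator-like wavelet transform (OpWT) has one row $h$ for each dyadic block of length $2^k\ge2$. This unit vector is supported on the block, is proportional to $\bar z^{\,n}$ on each half, and satisfies $\sum_nh_nz^n=0$. A last row is proportional to $\bar z^{\,n}$ on the whole interval.

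The sequence $(\mathrm T_ah)_m=\sum_{n\ge m}h_nz^{n-m}$ vanishes outside the block and is bounded by $\|h\|_1\le2^{k/2}$. Thus, $\bar h\le2^{k(1+\beta)}$ for the $N2^{-k}$ rows of scale $k$. Likewise, $\bar h\le N^{1+\beta}$ for the last row. Summing over the scales in (6) gives, uniformly in $z$ and for $\sigma\ge2$,
$$
\mathrm R(\mathrm{OpWT})\le2(1+\beta)\log2,\qquad
\limsup_{N\to\infty}\mathrm{MSE}(\mathrm{OpWT})\le C\sigma^{2-\frac{2\alpha}{2+\alpha}}. \tag{8}
$$
This is the benchmark for fixed transforms.

## IV. Search for a Fixed Transformation

A row of $\mathbf H$ faces two competing demands. It should be short, since spreading it over $M$ samples raises its $\ell_\alpha$-norm to $M^\beta$. It should also be narrowband, since it resonates with every pole whose frequency lies in its band. We balance the two with the Coifman-Meyer local cosine bases [9], [10], placed in the frequency domain as in [11].

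Partition $\mathbb T$ into finitely many arcs of length at most $1/4$, with adjacent lengths differing by a factor of at most two. Fix a smooth $b\ge0$ that vanishes on $(-\infty,-1]$ and satisfies $b(x)^2+b(-x)^2=1$. At each endpoint $\xi$, let $\varepsilon_\xi$ be one quarter of the shorter adjacent length. For an arc $J=[\xi,\xi']$ and $k\ge0$, define
$$
\hat\psi_{J,k}(\omega)=\sqrt{\frac2{|J|}}\;b\Big(\frac{\omega-\xi}{\varepsilon_\xi}\Big)\,b\Big(\frac{\xi'-\omega}{\varepsilon_{\xi'}}\Big)\cos\big(2\pi t_{J,k}(\omega-\xi)\big),\qquad t_{J,k}=\frac{k+1/2}{2|J|}. \tag{9}
$$
These functions form an orthonormal basis of $L_2(\mathbb T)$. As on the line, they are the images of the unwindowed cosine bases of the arcs under a unitary folding map that acts separately near each endpoint [9], [10].

The support of (9) lies in the arc $J^*$ that is concentric with $J$ and has length $3|J|/2$. For a pole $z=re(\theta)$ with $0\le r\le\rho$, put
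$$
D_J(z)=\min_{\omega\in J^*}|1-ze(-\omega)|\ \ge\ \max\{1/\tau,\ 2\operatorname{dist}(\theta,J^*)\}. \tag{10}
$$
The inequality uses $|1-re(x)|\ge|\sin\pi x|\ge2|x|$ for $|x|\le1/2$.

**Property 2.** *Each such partition yields unitary $N\times N$ matrices in which $N|J|+O(\sqrt N)$ rows are assigned to the arc $J$. For large $N$ and all $a\in\mathcal A_p(\tau)$, these rows satisfy*
$$
\bar h_i\le C|J|^{-\beta}\prod_{l=1}^p\frac1{D_J(z_l)}\Big(1+\frac{|J|}{D_J(z_l)}\Big)^{1/\alpha}. \tag{11}
$$
*The remaining rows contribute at most $o(1)$ to either criterion, uniformly in $a$.*

We call these matrices the *local cosine transform* of the partition. The proof is in Appendix A.

## V. Results for Different Families of Processes

We begin with first-order processes whose frequency is partly known.

**Theorem 1.** *For $\tau\ge3$ and every arc $\Theta$ of length $\delta\in[0,1]$,*
$$
\mathrm R^*\big(\mathcal A_1(\tau,\Theta)\big)=\beta\,\delta\log\log\tau+O(1). \tag{12}
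$$
*Moreover, for every integer $B\ge1$,*
$$
\limsup_{N\to\infty}\ \inf_{\mathbf H_1,\dots,\mathbf H_B\text{ unitary}}\ \sup_{a\in\mathcal A_1(\tau)}\ \min_{k\le B}\mathrm R(\mathbf H_k,a)=\frac\beta B\log\log\tau+O(1). \tag{13}
$$

The proof is in Appendix C. The case $\Theta=\{0\}$ corresponds to the positive poles of [2], for which one basis comes within a constant of the tuned wavelets. For unrestricted frequencies, no library of a fixed size reproduces the uniform bound (8). A number of bases of order $\log\log\tau$ is necessary and sufficient.

Next, we allow any order and drop the orthogonality. If $a$ were known, the whitening matrix would give $\mathrm R=0$. When $a$ is unknown, non-orthogonal matrices gain only a constant.

**Theorem 2.** *For all $p\ge1$ and $\tau\ge3$,*
$$
\mathrm R^*\big(\mathcal A_p(\tau)\big)=\beta\log(p\log\tau)+O(1). \tag{14}
$$
*The same formula holds if the infimum in (3) is taken over all invertible matrices. It is attained by the local cosine transform with $\lceil4p\log\tau\rceil$ equal arcs, which does not depend on $\alpha$.*

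The proof is in Appendix D. The error term is uniform in both $p$ and $\tau$.

**Note 1.** Real signals face the same obstruction. For real SαS AR(2) processes with poles $\rho e(\pm\theta)$ and large $N$, every real invertible matrix leaves a mutual information per sample of at least $\beta\log\log\tau-C$, on average over $\theta$. This is also proved in Appendix D.

Finally, we turn to denoising. The dispersion of a stationary AR(1) process with $|z|=\rho$ is of order $\tau^{1/\alpha}$. We consider noise levels between the scale of the innovation and that of the signal.

**Theorem 3.** *Let $\tau\ge3$ and $2\le\sigma\le\tau^{1/\alpha}$. Then*
$$
\mathrm{MSE}^*\big(\mathcal A_1(\tau)\big)\asymp\frac{\sigma^2}{M_\alpha},\qquad
M_\alpha=\begin{cases}
\sigma^{\frac{2\alpha}{2+\alpha}}, & 1<\alpha<2,\\[2pt]
\sigma^{2/3}/\log\sigma, & \alpha=1,\\[2pt]
\sigma^{\frac{2\alpha}{4-\alpha}}\big/(\log\sigma)^{\frac{2-\alpha}{4-\alpha}}, & 0<\alpha<1.
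\end{cases} \tag{15}
$$
*This order is attained by the local cosine transform with $\max\{4,\lceil M_\alpha\rceil\}$ equal arcs. If $\alpha>1$, the lower bound holds even for a single known pole of modulus $\rho$.*

The proof is in Appendix E. For $\alpha>1$, knowledge of the pole therefore improves the worst-case error by at most a constant factor, and a transform with a single window length suffices at a given noise level. For $\alpha\le1$, comparison with (8) shows that every fixed basis is worse than the tuned wavelets by an unbounded factor. This factor is at least $c\log\sigma$ for $\alpha=1$, and at least
$$
c\,\sigma^{\frac{4\alpha(1-\alpha)}{(2+\alpha)(4-\alpha)}}
$$
for $\alpha<1$.

## VI. Summary and Future Studies

We have measured how much of the performance of operator-like wavelets survives when the basis is chosen without knowledge of the poles. For compression, we found the loss up to an additive constant at every order. For first-order denoising with $2\le\sigma\le\tau^{1/\alpha}$, we found the minimax error up to a constant factor. Tuning brings an unbounded gain there exactly when $\alpha\le1$.

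We have not determined the constants, the denoising rates at higher orders, or the effect of redundant frames. Our lower bounds also do not apply to methods that first estimate the poles and then build an arbitrary transform from the estimate.

## Appendix A: Proofs of Properties 1 and 2

### A. Proof of Property 1

The isotropic stable density in the plane is comparable to $(1+|\zeta|)^{-2-\alpha}$ [12]. Hence, $X=xw_1$ has density $p_X(\zeta)\asymp x^\alpha(x+|\zeta|)^{-2-\alpha}$. Let $Y=X+n$, where $n$ has density $\pi^{-1}\mathrm e^{-|\zeta|^2}$.

*Upper bound.* The estimator $Y$ gives $\nu\le1$. For $x\le1$, take $t^2=\log(\mathrm e/x^\alpha)$. The estimator $Y(1-t/|Y|)_+$ has error at most $2\min(|X|,t)+(|n|-t)_+$. Therefore,
$$
\nu(x)\le Cx^\alpha t^{2-\alpha}+2\mathrm e^{-t^2}\le C\phi(x^\alpha).
$$

*Lower bound.* Call the *weight* of a disc at $y$ the integral of the joint density $p_{X,Y}(\cdot,y)$ over that disc. Put $t^2=\frac19\log x^{-\alpha}$, and let $x_0$ be the value of $x$ at which $t=4$.

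Suppose that $x\le x_0$ and $t\le|y|\le2t$. The unit disc centered at $y$ has weight at least $cx^\alpha t^{-2-\alpha}$. The unit disc centered at $0$ has weight at least $c\,\mathrm e^{-(2t+1)^2}\ge cx^\alpha$. Any estimate is at distance at least $t/4$ from one of these discs. Integrating over $y$ gives $\nu(x)\ge cx^\alpha t^{2-\alpha}$.

If $x>x_0$, the unit discs centered at $y\pm2$ both have weight at least $cp_X(y)$ for every $y$. The same reasoning gives $\nu(x)\ge c$. ∎

### B. Proof of Property 2

Let $F(\omega)=1/a(e(-\omega))$, and put
$$
G=\prod_lD_J(z_l)^{-1},\qquad \Lambda=|J|^{-1}+\sum_lD_J(z_l)^{-1}.
$$
On $J^*$, we have $|F|\le G$. Since $D_J\le2$, we also have, for $m\ge1$,
$$
|(\log F)^{(m)}|\le C_m\sum_lD_J(z_l)^{-m}\le C_m\Lambda^m.
$$
Thus, the $m$th derivative of the product of $F$ with the two window factors in (9) is at most $C_mG\Lambda^m$, where $C_m$ does not depend on $p$. Integration by parts yields
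$$
|(\mathrm T_a\psi_{J,k})_n|\le C_m|J|^{1/2}G\sum_\pm\Big(1+\frac{|n\pm t_{J,k}|}\Lambda\Big)^{-m}. \tag{16}
$$
Taking $m>1/\alpha$, we get $\|\mathrm T_a\psi_{J,k}\|_\alpha\le C|J|^{1/2}G\Lambda^{1/\alpha}$. This is at most the right-hand side of (11).

To obtain a finite matrix, keep the $\psi_{J,k}$ with $t_{J,k}\le N/2-\sqrt N$. There are $N|J|+O(\sqrt N)$ of them for each $J$. Shift them by $\lfloor N/2\rfloor$ and restrict them to $\{1,\dots,N\}$. By (16) with $a=1$, the discarded tails are $O(N^{-m})$ in $\ell_\alpha$ for every $m$. The Gram matrix is therefore $\mathbf I+O(N^{-m})$ for every $m$.

Multiplication by the inverse square root of the Gram matrix makes the vectors orthonormal. It changes each of them by $o(1)$ in $\ell_\alpha$, uniformly. The filters $\mathrm T_a$ are uniformly bounded, and the right-hand side of (11) is at least $c2^{-p}$. Hence, (11) holds for large $N$ with a larger $C$.

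Complete these vectors to a unitary matrix. Each of the $O(\sqrt N)$ added rows has $\log\bar h_i\le O(\log N)$ and $\nu\le1$, so their total contribution to (6) is at most $o(1)$. ∎

## Appendix B: Tools for the Lower Bounds

We first remove the effect of the initial condition. A *unit vector* is a sequence $f\in\ell_\alpha(\mathbb Z)$ with $\|f\|_2=1$. Let $n_0=\lceil\sqrt N\rceil$.

**Lemma 1.** *Fix $p$ and $\tau$, and let $N$ be large. For every invertible $\mathbf H$, there are finitely supported unit vectors $f_1,\dots,f_N$ such that*
$$
\mathrm R(\mathbf H,a)\ge\frac1N\sum_i\log\|\mathrm T_af_i\|_\alpha-1\qquad\text{for all }a\in\mathcal A_p(\tau). \tag{17}
$$
*If $\mathbf H$ is unitary, there is also a set $\mathcal G$ of at least $N-4n_0$ indices such that, for all these $a$ and all measurable $E\subset\mathbb T$,*
$$
\bar h_i\ge\tfrac14\|\mathrm T_af_i\|_\alpha\quad(i\in\mathcal G),\qquad
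\sum_{i\in\mathcal G}\int_E|\hat f_i|^2\ge N|E|-5n_0. \tag{18}
$$

*Proof.* Let $\chi_n=\min\{1,\max(n,0)/n_0\}$. For a row $h$, let $g$ be the restriction of $\mathrm T_ah$ to $\{1,\dots,N\}$, extended by zeros. We have $h_n=\sum_ka_kg_{n+k}$ for $n\ge1$. Therefore, for every $n\in\mathbb Z$,
$$
\chi_nh_n=\sum_ka_k\chi_{n+k}g_{n+k}+r_n,\qquad |r_n|\le\frac p{n_0}\sum_k|a_k||g_{n+k}|.
$$
It follows that $\mathrm T_a(\chi h)=\chi g+\mathrm T_ar$. Thus, $\|\mathrm T_a(\chi h)\|_\alpha\le2\bar h$ for large $N$, uniformly in $h$ and $a$.

Set $f_i=\chi h_i/\|\chi h_i\|_2$. Hadamard's inequality gives
$$
\prod_i\|\chi h_i\|_2\ge|\det\mathbf H|\prod_{n=1}^N\chi_n\ge|\det\mathbf H|\,\mathrm e^{-n_0}.
$$
This proves (17), because $\log2+n_0/N\le1$ for large $N$.

If $\mathbf H$ is unitary, then $\sum_i\|h_i-\chi h_i\|_2^2\le n_0$. Hence, the set $\mathcal G=\{i:\|\chi h_i\|_2\ge1/2\}$ misses at most $4n_0$ indices, and the first part of (18) follows. Moreover, for every $\omega$,
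$$
\sum_i|\widehat{\chi h_i}(\omega)|^2=\sum_{n=1}^N\chi_n^2\ge N-n_0.
$$
Integrating over $E$ and using $\|\chi h_i\|_2\le1$ gives the second part. ∎

For $f\ne0$, define the effective length $\ell(f)=(\|f\|_\alpha/\|f\|_2)^{1/\beta}\ge1$. For a unit vector, define the Poisson average
$$
u_f(\theta)=\int_{\mathbb T}\frac{1-\rho^2}{|1-\rho e(\theta-\omega)|^2}\,|\hat f(\omega)|^2\,\mathrm d\omega.
$$
It is an average of translates of $|\hat f|^2$, and hence a probability density. We shall use
$$
\|\mathrm T_\theta f\|_\alpha^2\ge\|\mathrm T_\theta f\|_2^2\ge\frac\tau2u_f(\theta),\qquad
\|\mathrm T_\theta f\|_\alpha\ge c\|f\|_\alpha. \tag{19}
$$
The first chain follows from Parseval's identity. The last inequality holds because $g=\mathrm T_\theta f$ satisfies $f_n=g_n-\rho e(\theta)g_{n+1}$.

The next lemma is a variant of the Donoho-Stark uncertainty principle [13].

**Lemma 2.** *For a unit vector $f$ and a measurable set $E$, both $\int_E|\hat f|^2$ and $\int_Eu_f$ are at most $4(\ell(f)|E|)^{\gamma/2}$.*

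*Proof.* We may assume that $0<x=\ell(f)|E|\le1$. Choose $t>0$ with $t^2\ell(f)=\sqrt x$. Write $f=f'+f''$, where $f'$ keeps the entries of modulus greater than $t$. Then
$$
\|f'\|_1\le1/t,\qquad \|f''\|_2^2\le t^{2-\alpha}\|f\|_\alpha^\alpha=x^{\gamma/2}.
$$
Thus, $\|\hat f\|_{L_2(E)}\le x^{1/4}+x^{\gamma/4}\le2x^{\gamma/4}$. Averaging over translates of $E$ gives the statement for $u_f$. ∎

**Lemma 3.** *For a unit vector $f$ and a measurable set $\Theta$ of positive measure,*
$$
\frac1{|\Theta|}\int_\Theta\log\|\mathrm T_\theta f\|_\alpha\,\mathrm d\theta\ \ge\ \beta\Big(\int_\Theta u_f\Big)\log\log\tau-C. \tag{20}
$$

*Proof.* Put $\lambda=\log\tau>1$ and $x=\log\|f\|_\alpha\ge0$. By (19), the integrand is at least $x-C$. This settles the case $x\ge\lambda/8$.

Otherwise, let $E=\{\theta\in\Theta:u_f(\theta)>\tau^{-1/2}\}$ and $m=\int_Eu_f\le1$. Since $m\ge\int_\Theta u_f-\tau^{-1/2}$, it suffices to prove the bound $\beta m\log\lambda-C$. We may assume that $m>0$.

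On $E$, (19) shows that the integrand is at least $\lambda/4-C\ge x+\lambda/8-C$. The left-hand side of (20) is therefore at least $x+\lambda|E|/8-C$. Lemma 2 gives $\ell(f)\ge(m/4)^{2/\gamma}/|E|$, so that
$$
x\ge mx\ge\beta m\log(1/|E|)-C.
$$
With $y=\lambda|E|$, we obtain the lower bound
$$
\beta m\log\lambda+\big(y/8-\beta m\log y\big)-C.
$$
The term in parentheses is bounded below uniformly in $y>0$ and $0<m\le1$. ∎

## Appendix C: Proof of Theorem 1

### A. Lower Bounds

Let $\mathbf H$ be unitary, and let $\Theta$ be any measurable set of positive measure. Apply (18) and Lemma 3 to the rows in $\mathcal G$. By averaging over translates, the second part of (18) also holds with $u_{f_i}$ in place of $|\hat f_i|^2$. Every other row has $\bar h_i\ge1/2$, because $h_n=g_n-zg_{n+1}$ in the notation of Lemma 1.

The average of $\mathrm R(\mathbf H,a)$ over the poles $\rho e(\theta)$, $\theta\in\Theta$, is thus at least
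$$
\beta\big(|\Theta|-5n_0/N\big)\log\log\tau-C.
$$
This proves the lower bound in (12), the case $\delta=0$ being trivial. Among $B$ matrices, one is the best on a set of frequencies of measure at least $1/B$. This proves the lower bound in (13).

### B. Upper Bounds

We first derive a bound for any partition and any order. For $\omega\in J$, we have $|1-ze(-\omega)|\le D_J(z)+8|J|$. Since $\int_{\mathbb T}\log|1-ze(-\omega)|\,\mathrm d\omega=0$,
$$
\sum_J|J|\log\frac1{D_J(z)}\le8S(z),\qquad\text{where}\quad S(z)=\sum_J|J|\log\Big(1+\frac{|J|}{D_J(z)}\Big).
$$
For large $N$, Property 2 therefore gives
$$
\mathrm R(\mathbf H,a)\le\beta\sum_J|J|\log\frac1{|J|}+C\sum_{l=1}^pS(z_l)+C. \tag{21}
$$

Suppose that there are $M$ equal arcs. Set aside an arc containing the frequency of $z$, together with its two neighbors. By (10), the others can be labeled by $k\in\{1,\dots,M\}$, with each label used at most twice, so that
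$$
D_J(z)\ge\max\{1/\tau,\ k/M\}. \tag{22}
$$
Hence,
$$
S(z)\le\frac1M\Big(3\log(1+\tau)+\sum_{k=1}^M\frac4{k+M/\tau}\Big)\le\frac{7\log(1+\tau)}M. \tag{23}
$$

Now, let $\Theta$ be an arc of length $\delta$, and let $M$ be the power of two in $[4\log\tau,8\log\tau)$. Start from four equal arcs. Bisect an arc $J$ whenever $|J|>1/M$ and $\operatorname{dist}(J,\Theta)<|J|$.

The final partition is admissible. Indeed, suppose that $J$ and $J'$ are adjacent with $|J|\ge4|J'|$. The parent of $J'$ was bisected, so $\operatorname{dist}(J,\Theta)<4|J'|\le|J|$. Then $J$ would have been bisected too.

The bisected arcs of length $2^{-m}$ have total length at most $\delta+4\cdot2^{-m}$. Each bisection of an arc $J$ adds $|J|\log2$ to the first sum in (21). That sum is therefore at most $\delta\log M+C$.

For a pole with frequency in $\Theta$, the final arcs longer than $1/M$ satisfy $D_J(z)\ge|J|$. They contribute at most $\log2$ to $S(z)$. The arcs of length $1/M$ contribute at most the bound in (23). Thus, $S(z)\le C$, and (21) proves (12). Using one such transform for each of $B$ arcs of length $1/B$ proves (13). ∎

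## Appendix D: Proof of Theorem 2

The upper bound follows from (21) and (23) with $M=\lceil4p\log\tau\rceil$.

For the lower bound, we introduce random poles in groups of decreasing multiplicity. The next lemma shows that each group amplifies a vector unless that vector is already long.

**Lemma 4.** *There are $c_1,C_1>0$, depending only on $\alpha$, such that every nonzero $f\in\ell_\alpha$ and every integer $q\ge1$ satisfy*
$$
\int_{\mathbb T}\log\|\mathrm T_\theta^qf\|_2\,\mathrm d\theta\ \ge\ \log\|f\|_2+\frac{c_1q\log\tau}{\ell(f)}-C_1. \tag{24}
$$

*Proof.* Normalize $f$ to be a unit vector. By Lemma 2, we can fix $c_0\le1/100$ such that, with $d=c_0/\ell(f)$, every set of measure at most $2d$ has mass at most $1/4$ under both $|\hat f|^2$ and $u_f$.

The function $v(\omega)=-\log|1-\rho e(\omega)|$ is even, decreases on $[0,1/2]$, and has integral zero. Let $\omega,\omega'$ be independent with density $|\hat f|^2$. Then
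$$
Z(\theta):=\|\mathrm T_\theta^qf\|_2^2=\mathbb E\,\mathrm e^{2qv(\omega-\theta)}.
$$
We bound $\int\log Z$ in two ways.

*First bound.* The set $\{u_f\ge1/2\}$ carries at least half of the mass of $u_f$. It therefore contains a set $E$ of measure $d$. On $E$, Jensen's inequality and (19) give $Z\ge\|\mathrm T_\theta f\|_2^{2q}\ge(\tau/4)^q$.

Outside $E$, we use $\log Z(\theta)\ge2q\,\mathbb E\,v(\omega-\theta)$. This minorant has integral zero over $\mathbb T$. Its integral over $E$ is at most
$$
2q\int_{-d/2}^{d/2}\log\frac1{2|x|}\,\mathrm dx=2qd\log\frac{\mathrm e}d.
$$
Consequently,
$$
\int_{\mathbb T}\log Z\ge qd\log\frac{\tau d^2}{4\mathrm e^2}. \tag{25}
$$

*Second bound.* Write $V=v(\omega-\theta)$ and $V'=v(\omega'-\theta)$. By Jensen's inequality,
$$
\log Z(\theta)\ge\mathbb E\log\frac{\mathrm e^{2qV}+\mathrm e^{2qV'}}2\ge q\,\mathbb E\big\{V+V'+|V-V'|\big\}-\log2.
$$
With probability at least $1/2$, the points $\omega$ and $\omega'$ are at distance at least $d$. For $v(1/4)<t<v(d)$, the set $\{v>t\}$ is an arc of length between $2d$ and $1/2$. Two of its translates at distance at least $d$ have a symmetric difference of measure at least $2d$. Integrating over $t$ gives, on this event,
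$$
\int_{\mathbb T}|V-V'|\,\mathrm d\theta\ge2d\big(v(d)-v(1/4)\big).
$$
Since $v(1/4)\le0$ and $|1-\rho e(d)|\le\tau^{-1}+2\pi d$, we conclude that
$$
\int_{\mathbb T}\log Z\ge qd\log\frac1{\tau^{-1}+2\pi d}-\log2. \tag{26}
$$

If $\sqrt\tau\ge4\mathrm e^2/d^2$, then (25) is at least $\frac12qd\log\tau$. Otherwise, $\log(1/d)\ge c\log\tau$. As $\tau\ge3$ and $d\le1/100$, the first logarithm on the right of (26) is then at least
$$
\min\Big\{\log\frac\tau2,\ \log\frac1{4\pi d}\Big\}\ge c\log\tau.
$$
In both cases, (24) follows. ∎

Let $\mathbf H$ be invertible, take the vectors $f_i$ of Lemma 1, and set
$$
X=\sup_{a\in\mathcal A_p(\tau)}\frac1N\sum_i\log\|\mathrm T_af_i\|_\alpha.
$$
By (17), it suffices to prove that $X\ge\beta\log(p\log\tau)-C$.

Let $K=\lfloor\log_2p\rfloor$. Draw $f^{(0)}$ uniformly from $f_1,\dots,f_N$, and draw independent uniform frequencies $\theta_0,\dots,\theta_K$. For $0\le k<K$, put
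$$
q_k=2^{K-1-k},\qquad f^{(k+1)}=\mathrm T_{\theta_k}^{q_k}f^{(k)}.
$$
These steps use $2^K-1\le p-1$ poles in total. Thus, $\mathbb E\log\|f^{(k)}\|_\alpha\le X$ for every $k\le K$.

Let $Y_k=\mathbb E\log\|f^{(k)}\|_2$, so that $Y_0=0$. Jensen's inequality gives $\mathbb E\{1/\ell(f^{(k)})\}\ge\mathrm e^{(Y_k-X)/\beta}$. Applying Lemma 4 conditionally on $f^{(k)}$, we get
$$
Y_{k+1}\ge Y_k+A\,2^{-k}\mathrm e^{Y_k/\beta}-C_1,\qquad A=c_12^{K-1}\mathrm e^{-X/\beta}\log\tau. \tag{27}
$$

If $A\le C_1+\beta\log2$, the desired bound follows from the definition of $A$, since $2^K>p/2$. Otherwise, induction in (27) gives $Y_k\ge\beta k\log2$ for all $k\le K$. One more pole is still available. Lemma 3 with $\Theta=\mathbb T$ yields
$$
X\ge\mathbb E\log\|\mathrm T_{\theta_K}f^{(K)}\|_\alpha\ge Y_K+\beta\log\log\tau-C\ge\beta\log(p\log\tau)-C'.\qquad∎
$$

*Proof of Note 1.* For real signals and matrices, the mutual information per sample is again given by the first formula in (6). Apply (17) with $p=2$ and $\mathrm T_a=\mathrm T_{-\theta}\mathrm T_\theta$. By (19), $\|\mathrm T_{-\theta}\mathrm T_\theta f_i\|_\alpha\ge c\|\mathrm T_\theta f_i\|_\alpha$. Lemma 3 with $\Theta=\mathbb T$ completes the proof. ∎

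## Appendix E: Proof of Theorem 3

### A. Upper Bound

Take $M=\max\{4,\lceil M_\alpha\rceil\}\asymp M_\alpha$ equal arcs. For the three arcs set aside before (22), we use $\nu\le1$. For an arc with label $k$, (11) and (22) give $\bar h_i\le CM^{1+\beta}/k$. Hence, uniformly in the pole,
$$
\mathrm{MSE}(\mathbf H,a)\le\frac{C\sigma^2}M\Big(1+\sum_{k=1}^M\phi(Ak^{-\alpha})\Big)+o(1),\qquad A=\frac{M^{1+\alpha/2}}{\sigma^\alpha}.
$$
It remains to bound the sum by a constant.

If $\alpha>1$, then $A\asymp1$, and the sum is at most $C\sum_{k\ge1}k^{-\alpha}(\log\mathrm ek)^\gamma\le C$.

If $\alpha\le1$, we note that $Ak^{-\alpha}\ge\sigma^{-\alpha}$. The sum is therefore at most $CA(\log\sigma)^\gamma\sum_{k\le M}k^{-\alpha}$. For $\alpha=1$, this is at most $CM^{3/2}\sigma^{-1}(\log\sigma)^{3/2}$. For $\alpha<1$, it is at most $CM^{1+\gamma}\sigma^{-\alpha}(\log\sigma)^\gamma$. Both expressions are bounded by the definition of $M_\alpha$.

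### B. Lower Bound for $\alpha>1$

Write $M=M_\alpha$, so that $1\le M\le\tau$ and $M^{1+\beta}=\sigma$. Fix a pole $\rho e(\theta)$, and let $E$ be the arc of length $1/M$ centered at $\theta$. On $E$, we have $|1-\rho e(\theta-\omega)|\le C/M$.

For the vectors of Lemma 1, put $m_i=\int_E|\hat f_i|^2\le1$. The Hausdorff-Young and Hölder inequalities give
$$
\|\mathrm T_\theta f_i\|_\alpha\ge\|\widehat{\mathrm T_\theta f_i}\|_{L_{\alpha/(\alpha-1)}}\ge M^\beta\|\widehat{\mathrm T_\theta f_i}\|_{L_2(E)}\ge c\,\sigma\sqrt{m_i}.
$$
By (7) and (18), each $i\in\mathcal G$ has $\nu(\bar h_i/\sigma)\ge cm_i^{\alpha/2}\ge cm_i$. Also, $\sum_{i\in\mathcal G}m_i\ge N/M-5n_0$. This proves the lower bound for every single pole of modulus $\rho$.

### C. Lower Bound for $\alpha\le1$

Again, write $M=M_\alpha$. We average over the poles $\rho e(\theta)$. By (7) and (18), it suffices to show that every unit vector $f$ satisfies
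$$
I:=\int_{\mathbb T}\phi\big(\sigma^{-\alpha}\|\mathrm T_\theta f\|_\alpha^\alpha\big)\,\mathrm d\theta\ge\frac cM. \tag{28}
$$
For bounded $\sigma$, this follows from (19). We therefore assume that $\sigma$ exceeds a large constant.

Let $P=\|f\|_\alpha^\alpha\ge1$ and $Q=\|\hat f\|_\infty^2$. Hölder's inequality gives $\|f\|_1^{2-\alpha}\le P$. For $g=\mathrm T_\theta f$, we have $\|g\|_\infty\le\|f\|_1$. Using (19) and $\tau\ge\sigma^\alpha$, we obtain
$$
\sigma^{-\alpha}\|g\|_\alpha^\alpha\ge\sigma^{-\alpha}\frac{\|g\|_2^2}{\|g\|_\infty^{2-\alpha}}\ge\frac{u_f(\theta)}{2\max(P,Q)}.
$$
The last expression is at most one because $u_f\le Q$. Since $\phi(t)\ge t$ on $(0,1]$, it follows that $I\ge1/(2\max(P,Q))$. This proves (28) when $\max(P,Q)\le M$.

Suppose now that $\max(P,Q)>M$. By (19), we always have
$$
I\ge c\,\phi(\sigma^{-\alpha}P). \tag{29}
$$

*Case $\alpha<1$.* Since $Q\le\|f\|_1^2\le P^{1/\gamma}$ and $P\le P^{1/\gamma}$, we have $P>M^\gamma$. The definition of $M$ gives $\sigma^{-\alpha}M^\gamma=M^{-1}(\log\sigma)^{-\gamma}$. Thus, (29) yields
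$$
I\ge\frac cM\Big(\frac{\log M}{\log\sigma}\Big)^\gamma\ge\frac{c'}M.
$$

*Case $\alpha=1$.* If $P>M$, then (29) gives $I\ge cM/\sigma\ge c/M$, because $M^2\ge\sigma$ for large $\sigma$.

Otherwise, $Q>M$, and there is an $\omega_0$ with $|\hat f(\omega_0)|>\sqrt M$. Whenever $x=\operatorname{dist}(\theta,\omega_0)\ge M^{-1/2}\ge1/\tau$, we have
$$
\|\mathrm T_\theta f\|_1\ge|\widehat{\mathrm T_\theta f}(\omega_0)|\ge c\sqrt M/x.
$$
In this range, $\sqrt M/(\sigma x)\le\sigma^{-1/3}$. Therefore,
$$
I\ge c\int_{M^{-1/2}}^{1/2}\frac{\sqrt M}{\sigma x}\sqrt{\log\sigma}\;\mathrm dx\ge c'\,\frac{\sqrt M\,(\log\sigma)^{3/2}}\sigma=\frac{c'}M.
$$
This establishes (28) and completes the proof. ∎
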